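# A Sharp Contrast Threshold for Recursive Normalized Cuts in the Gamma Link Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—Grouping by recursive graph bipartitioning works only if the optimal cut keeps each object whole. Soundararajan and Sarkar studied this question for Gamma distributed link weights, with one mean inside objects and one mean between them. They summarized their condition for the normalized cut as a ratio of six between the two means. We determine how far such a condition can be improved when every object, and every pair of objects, has its own mean. The *contrast* is the smallest intraobject mean divided by the largest interobject mean. The number of objects $K$ and the means are fixed, the objects grow in fixed proportions, and every cut is minimized exactly. We prove that the critical contrast of the normalized cut is exactly $r/\sqrt{2r-1}$, where $r=\max\{1,\lfloor (K-1)/2\rfloor\}$. Above this value, the recursion recovers every scene with probability tending to one. Below it, the recursion fails on some scene of equal-sized objects. Thus, a contrast of six suffices for all $K$-object scenes precisely when $K\le144$, and no constant suffices for all $K$. The critical contrast of the average cut is 1, as is that of the normalized cut when all interobject means are equal. At any contrast, given enough objects, the normalized cut can break an object holding 99 percent of the features into arbitrarily many pieces. The results allow local dependence among the links.

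**Index Terms**—Perceptual organization, grouping, graph partitioning, normalized cut, block models, lower bounds.

## 1 INTRODUCTION

Perceptual organization collects low-level image features into groups that are likely to come from single objects. A standard approach records the pairwise affinities in a weighted graph and cuts the graph in two, repeatedly, by minimizing the minimum cut [16], average cut [12], or normalized cut [13] measure. The recursion never merges groups, so an object that is split once stays split.

Soundararajan and Sarkar [15] asked which image statistics make these measures reliable. In their model, links inside an object have mean $\Omega$ and links between objects have mean $\omega$. They compared the distributions of cut values in a stochastic order, over a restricted range. For the normalized cut, their summary asks for a factor of six between $\Omega$ and $\omega$. The inequality in their Theorem 3 is $\Omega/\omega>6(N-N_1)/(N_1-1)$, where $N$ is the number of features and $N_1$ is the size of the smallest of the $K$ objects. This bound exceeds $6(K-1)$. They left open the direct comparison of the best correct cut with the best incorrect cut, and the treatment of dependent links.

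In an image, neighboring objects attract each other more than distant ones do, so we let the means vary from pair to pair. Is some constant contrast then enough for the normalized cut? If not, how must the contrast grow with $K$? Is the average cut subject to the same requirement? How badly can an object be broken?

We make two contributions, both for exact minimization on a fixed scene whose objects grow in fixed proportions. First, we find the critical contrast of each measure. Put

$$\rho_r=\frac{r}{\sqrt{2r-1}},\qquad \rho^*(K)=\rho_{\max\{1,\lfloor (K-1)/2\rfloor\}}. \tag{1}$$

The sequence $\rho_r$ increases from $\rho_1=1$, and $\rho^*(K)\sim\sqrt K/2$. Above the values in Table 1, the best correct cut beats every incorrect cut at every stage, with probability tending to one. None of the values can be lowered.

**TABLE 1. Critical Contrast for Scenes with $K$ Objects**

| Measure | Equal interobject means, as in [15] | Arbitrary interobject means |
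|---|---|---|
| Minimum cut | $\infty$ | $\infty$ |
| Average cut | 1 | 1 |
| Normalized cut | 1 | $\rho^*(K)$ |

Second, we measure the damage below the threshold. Suppose the contrast lies strictly between $\rho_{r-1}$ and $\rho_r$, and $(K-1)/r$ is a power of two. Then the normalized cut can break one object into $(K-1)/r$ pieces, and the recursion on expected values never produces more. If $K$ is unrestricted, the broken object can hold almost all the features.

Section 2 reviews related work. Section 3 proves the guarantees, and Section 4 constructs the scenes that match them. Section 5 discusses the implications.

## 2 RELEVANT PRIOR WORK

Soundararajan and Sarkar [14], [15] provide the model and the question. They showed that, with equal interobject means, the expected average and normalized cuts are minimized by correct partitions. Our examples show that this property of the normalized cut does not survive unequal means.

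Bickel and Chen [3] and Zhao et al. [17] proved general consistency theorems for partitioning criteria in block models. They require the expected-value version of the criterion to have a sharp optimum at the true partition. Our Lemma 2 adapts their idea to two-way cuts with several correct answers. Our main task is to decide when such a hypothesis holds. Their condition for modularity includes positivity of the diagonal of a matrix similar to our $M$ below.

Ling and Strohmer [10] gave deterministic conditions certifying that a partition is the optimal $K$-way ratio or normalized cut. These concern the $K$-way optimum, whereas the recursion applies a two-way cut to $K$ objects. Balakrishnan et al. [1] and Li et al. [9] analyzed recursive spectral algorithms on hierarchical block models, and Dreveton et al. [5] compared such algorithms with bottom-up methods.

Several negative results are known. Guattery and Miller [6] showed that spectral cuts can be far from optimal. Nadler and Galun [11] showed that the normalized cut can fail on clusters of different scales. Kehagias and Pitsoulis [8] constructed graphs whose natural communities do not maximize modularity. Closest in spirit, Bhaskara et al. [2] gave a two-community model on which normalized spectral bisection fails while the unnormalized version succeeds. Their example uses unequal affinities inside a community.

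Our study differs in that 1) the failure belongs to the exact optimum, 2) the features of the broken object are statistically identical, and 3) the upper and lower bounds on the contrast agree for every $K$. We know of no earlier threshold of this kind. We also use two standard tools: Dinkelbach's replacement of a ratio by a difference [4] and Janson's method for sums of partly dependent variables [7].

## 3 THEORETICAL ANALYSES

**Definition 1.** A *scene* consists of relative sizes $m=(m_1,\dots,m_K)$, with $K\ge2$ and $m_i>0$, and a symmetric matrix $B$ with positive entries. Write $\Omega_i=B_{ii}$ and $\omega_{ij}=B_{ij}$ for $i\ne j$. The *contrast* and the *spread* are

$$\rho=\frac{\min_i\Omega_i}{\omega_{\max}},\qquad \kappa=\frac{\omega_{\max}}{\omega_{\min}}.$$

At resolution $n$, object $O_i$ has $N_i=\lfloor m_in\rfloor$ features, and $N=\sum_iN_i$. The link between distinct features $u\in O_i$ and $v\in O_j$ has a Gamma distributed weight $W_{uv}$ with shape $B_{ij}$ and unit scale. We put $W_{uu}=0$.

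The model of [15] has $\kappa=1$ and equal $\Omega_i$. A *subscene* retains at least two objects, with any positive sizes and the same affinities. Its contrast is no smaller, and its spread is no larger.

**Assumption 1.** The links can be divided into $\chi=o(n/\log n)$ classes such that the weights in each class are mutually independent.

This covers independent links, and also any dependency graph of maximum degree $o(n/\log n)$. Throughout, the scene is fixed and $n\to\infty$. We abbreviate "with probability tending to one" as w.h.p.

**Definition 2.** Let $W(S,T)=\sum_{u\in S,v\in T}W_{uv}$. For a bipartition $(S,\bar S)$ of a set $U$ of features, the *average cut* and the *normalized cut* are

$$\frac{|U|\,W(S,\bar S)}{|S|\,|\bar S|}\qquad\text{and}\qquad \frac{W(S,\bar S)}{W(S,U)}+\frac{W(S,\bar S)}{W(\bar S,U)}.$$

A bipartition is *correct* if it splits no object. The *recursion* applies an exact minimizer to every group that meets at least two objects. It *succeeds* if all its cuts are correct.

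The normalized cut here uses sums of valencies, as in [13]. We grant the recursion an ideal stopping rule, so its failures are due to the measure alone.

**Definition 3.** The *profile* of $S$ is the vector $x$ with $x_i=m_i|S\cap O_i|/N_i$. It lies in the box $\prod_i[0,m_i]$. Put

$$C(x)=x^TB(m-x),\qquad d=Bm,\qquad V=d\cdot m,\qquad \Phi(x)=\frac{C(x)}{(a\cdot x)\,(a\cdot(m-x))}.$$

Here $a=(1,\dots,1)$ for the average cut and $a=d$ for the normalized cut. In the latter case, we write $\operatorname{nc}(x)=V\Phi(x)$.

Correct bipartitions correspond to the corners of the box other than $0$ and $m$. To compare $\Phi$ with a number $\gamma$, we use

$$M=B-\gamma aa^T,\qquad G(x)=x^TM(m-x). \tag{2}$$

For $x\ne0,m$, the sign of $G(x)$ is that of $\Phi(x)-\gamma$. Suppose $X$ is obtained from $x$ by rounding each coordinate $i$ in a set $I$ independently to $0$ or $m_i$, preserving its mean. Then

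$$G(x)=\mathbb E\,G(X)+\sum_{i\in I}M_{ii}\,x_i(m_i-x_i). \tag{3}$$

### 3.1 Comparing Minima: From Expected Values to Random Graphs

Let $E_{uv}=W_{uv}-B_{ij}$ for $u\in O_i$ and $v\in O_j$, including $u=v$. Define $E(S,T)$ in the same way as $W(S,T)$, and put $\bar b=\max_{i,j}B_{ij}$.

**Lemma 1.** *There is a sequence $\varepsilon_n\to0$ such that w.h.p.:*

*(a) $|E(\{u\},O_j)|\le\varepsilon_nn$ for all $u$ and $j$;*

*(b) $|E(A,A)|\le\varepsilon_nn|A|$ for all sets $A$ of features.*

*Moreover, (c) for each $\delta>0$ there is $\tau>0$ such that w.h.p. every feature has at most $\delta n$ links of weight below $\tau$.*

**Proof.** A centered link weight has log moment generating function at most $\bar bt^2$ for $|t|\le1/2$. Let $Z$ be a sum of at most $Ns$ distinct centered weights. Hölder's inequality over the $\chi$ classes gives

$$\mathbb E e^{tZ}\le e^{\bar b\chi t^2Ns}\qquad\text{for }|t|\le 1/(2\chi).$$

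Fix $\varepsilon>0$ and take $|t|$ to be a small multiple of $1/\chi$. Then $\Pr(|Z|>\varepsilon ns)\le2e^{-cns/\chi}$, with $c=c(\varepsilon)>0$.

Use $s=1$ for (a) and $s=|A|$ for (b). There are at most $N^s$ sets of size $s$, and $n/\chi\gg\log n$, so a union bound applies. The diagonal contributes only $O(s)$. Since $\varepsilon$ was arbitrary, it may decrease slowly with $n$.

For (c), choose $\tau$ so that each feature has at most $\delta n/2$ such links in expectation. Then apply the same argument to their indicators. □

**Definition 4.** Let $\gamma$ be the minimum of $\Phi$ over the corners other than $0$ and $m$. The scene is *stable* for the measure if, for some $c>0$, $G(x)$ is at least $c$ times the $\ell_1$ distance from $x$ to the nearest corner, throughout the box.

**Lemma 2.** *If the scene is stable, then w.h.p. every incorrect bipartition has a strictly larger measure than the best correct one.*

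**Proof.** Let $U$ be the set of all features. Put $\hat C(S)=W(S,\bar S)/n^2$. Put $\hat a(S)=|S|/n$ for the average cut and $\hat a(S)=W(S,U)/n^2$ for the normalized cut. The measure is proportional to $\hat C(S)/(\hat a(S)\hat a(\bar S))$. Let $\hat\gamma$ be the minimum of this ratio over correct bipartitions, and set

$$\hat G(S)=\hat C(S)-\hat\gamma\,\hat a(S)\hat a(\bar S).$$

We must show that $\hat G(S)>0$ for every incorrect $S$.

Round each object to its majority side. This gives a union of objects $S^*$, possibly empty or equal to $U$. Let $x$ and $x^*$ be the two profiles, let $q=|S\triangle S^*|\ge1$, and let $z=1_S-1_{S^*}$. Then

$$E(S,\bar S)-E(S^*,\bar S^*)=z^TE(\mathbf 1-2\cdot1_{S^*})-z^TEz.$$

By Lemma 1(a), the first term is at most $K\varepsilon_nnq$ in absolute value. The same bound holds for $E(S,U)-E(S^*,U)$. Writing $z=1_P-1_Q$ with $P,Q$ disjoint, we have

$$z^TEz=2E(P,P)+2E(Q,Q)-E(P\cup Q,P\cup Q),$$

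which is at most $3\varepsilon_nnq$ in absolute value by Lemma 1(b).

At unions of objects, $\hat C$ and $\hat a$ converge to $C(x^*)$ and $a\cdot x^*$, so $\hat\gamma\to\gamma$. It follows that, uniformly in $S$,

$$\hat G(S)-\hat G(S^*)=G(x)-G(x^*)+o(q/n).$$

At each of the finitely many corners, $\hat G(S^*)$ is nonnegative and converges to $G(x^*)$. Hence $\hat G(S^*)\ge(1-o(1))G(x^*)$. Since $G$ is Lipschitz, $G(x^*)\le G(x)+O(q/n)$. Therefore

$$\hat G(S)\ge(1-o(1))G(x)-o(q/n)\ge(c-o(1))\,q/n>0.\qquad □$$

After an incorrect cut, the groups depend on the weights. The next lemma follows the normalized cut in that situation.

**Lemma 3.** *Let $U_n$ be sets of features, possibly depending on the weights, whose profiles converge in probability to the sizes $m'$ of a subscene. Suppose the minimum $\lambda'$ of $\operatorname{nc}$ for that subscene is less than 1. Then the profiles of the minimizers of the normalized cut on $U_n$ converge in probability to the set of minimizers of $\operatorname{nc}$.*

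**Proof.** For disjoint $S,T$, we have $2E(S,T)=E(S\cup T,S\cup T)-E(S,S)-E(T,T)$. By Lemma 1(b), all cut weights and valency sums are therefore within $o(n^2)$ of their block values. For each fixed $\eta>0$, the normalized cut is thus uniformly within $o(1)$ of $\operatorname{nc}$ on bipartitions with at least $\eta n$ features on each side.

Now suppose $|S|\le\eta n$. By Lemma 1(c), $W(S,U_n)\ge cn|S|$, with $c>0$ independent of $\eta$. By Lemma 1(b), $W(S,S)\le(\bar b\eta+\varepsilon_n)n|S|$. The normalized cut is at least

$$1-\frac{W(S,S)}{W(S,U_n)}\ge1-\frac{\bar b\eta+\varepsilon_n}{c}.$$

For small $\eta$, this exceeds $\lambda'$ by a fixed margin. Continuity and compactness finish the proof. □

### 3.2 Minimum Cut

By Lemma 1, detaching one feature costs $O(n)$, while every correct cut costs order $n^2$. The minimum cut therefore fails w.h.p. at every fixed contrast. This agrees with [15, Theorem 1], which requires a contrast that grows with the number of features.

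### 3.3 Average Cut

**Theorem 1.** *If $\Omega_i>\omega_{ij}$ for all $i\ne j$, and in particular if $\rho>1$, the average cut recursion succeeds w.h.p.*

**Proof.** Take $\gamma$ as in Definition 4. The value of $\Phi$ at the corner $m_ie_i$ is a weighted average of the $\omega_{ij}$, $j\ne i$. Hence $\gamma<\Omega_i$, that is, $M_{ii}>0$. Since $G\ge0$ at all corners, (3) gives

$$G(x)\ge\sum_iM_{ii}\,x_i(m_i-x_i).$$

The scene is thus stable, and so is each subscene. Apply Lemma 2 to each of the finitely many unions of at least two objects. □

### 3.4 Normalized Cut

For the normalized cut, $M_{ii}=\Omega_i-\gamma d_i^2$, which can be negative for an object of large valency. We show that an optimal cut can exploit this only if there are many other objects on both sides. We assume $\rho>1$ throughout this subsection.

**Lemma 4.** *The function $\operatorname{nc}$ extends continuously to the box, with value 1 at $0$ and $m$. Its minimum $\lambda$ is less than 1. With $\gamma=\lambda/V$ in (2), we have $G\ge0$ and $Mm=(1-\lambda)d$. Every minimizer splits at most one object.*

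**Proof.** The extension follows from $C(x)=d\cdot x-x^TBx$ and the symmetry $x\mapsto m-x$. The same formula shows that $\operatorname{nc}(x)<1$ exactly when $x^TBx>(d\cdot x)^2/V$.

For $i\ne j$, let $y=e_i/d_i-e_j/d_j$. Then $d\cdot y=0$, and $y^TBy>0$ because $\Omega_i\Omega_j>\omega_{ij}^2$. So $\operatorname{nc}(m/2+\varepsilon y)<1$ for small $\varepsilon>0$.

The claims about $G$ and $Mm$ follow from the definitions. Finally, $y^TMy=y^TBy>0$, so $G$ is strictly concave along $y$. It cannot have a minimum at which both $i$ and $j$ are split. □

**Lemma 5.** *Let $x$ minimize $\operatorname{nc}$, and take $\gamma=\lambda/V$. Suppose that an object $H$ has $\partial G/\partial x_H=0$ at $x$, and that no other object is split. Then $\rho<\kappa$. Moreover, if either side contains exactly $k$ of the other objects, then $k\ge1$ and $\rho\le\rho_k$.*

**Proof.** We have $G(x+te_H)=-M_{HH}t^2$, and some $t\neq0$ is feasible. Hence

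$$M_{HH}\le0,\qquad\text{that is,}\qquad \Omega_H\le\gamma d_H^2. \tag{4}$$

Since $\lambda<1$, this gives

$$0>\Omega_HV-d_H^2=\Omega_H\sum_{i,j\ne H}B_{ij}m_im_j-\Big(\sum_{j\ne H}\omega_{Hj}m_j\Big)^2\ge(\Omega_H\omega_{\min}-\omega_{\max}^2)\Big(\sum_{j\ne H}m_j\Big)^2.$$

Thus $\rho<\kappa$.

By symmetry, it suffices to treat the side $J=\{j\ne H:x_j=m_j\}$, with $|J|=k$. Put

$$\alpha=(1-\lambda)/2>0,\qquad p_j=\gamma m_jd_j,\qquad p=\sum_{j\in J}p_j.$$

Since $\nabla G=Mm-2Mx$, the vanishing derivative says that $(Mx)_H=\alpha d_H$. Expanding and using (4),

$$\sum_{j\in J}\omega_{Hj}m_j=d_H(\alpha+p)-M_{HH}x_H\ge d_H(\alpha+p). \tag{5}$$

In particular, $k\ge1$.

Next, detaching the single object $j$ cannot beat the optimum. Multiplying the inequality $G(m_je_j)\ge0$ by $\gamma$ gives

$$\gamma\,\Omega_jm_j^2\le p_j(2\alpha+p_j). \tag{6}$$

By the definition of contrast and (4), $\rho\,\omega_{Hj}\le\sqrt{\Omega_H\Omega_j}\le d_H\sqrt{\gamma\Omega_j}$. Combine this with (5), (6), and the Cauchy–Schwarz inequality:

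$$\rho(\alpha+p)\le\sum_{j\in J}\sqrt{p_j(2\alpha+p_j)}\le\sqrt{p(2k\alpha+p)}.$$

The identity

$$k^2(\alpha+p)^2-(2k-1)\,p(2k\alpha+p)=\big(k\alpha-(k-1)p\big)^2$$

now yields $\rho^2\le k^2/(2k-1)$. □

**Theorem 2.** *Suppose $\rho>\rho^*(K)$, or suppose $\rho>1$ and $\rho\ge\kappa$. Then the normalized cut recursion succeeds w.h.p. At every stage, the best correct cut is strictly better than every incorrect cut.*

**Proof.** In any cut, one side contains at most $\lfloor(K-1)/2\rfloor$ objects other than a given object $H$. Under either hypothesis, the situation of Lemma 5 is therefore impossible. If a minimizer split an object, the corresponding derivative would vanish, and by Lemma 4 no other object would be split. So all minimizers are corners, and $\gamma=\lambda/V$ is the number in Definition 4.

At each zero of $G$, all inward partial derivatives are nonnegative. None of them vanishes: this follows from Lemma 5 at the minimizers, and from $\nabla G(0)=-\nabla G(m)=(1-\lambda)d$ at $0$ and $m$. Hence $G$ grows at least linearly near its zeros. Away from them, it is bounded below by a positive constant. The scene is stable.

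Both hypotheses pass to subscenes. Apply Lemma 2 to every union of at least two objects. □

Taking $\kappa=1$ shows that, in the model of [15], any fixed ratio $\Omega/\omega>1$ suffices for large objects.

Lemma 5 also limits the damage below the threshold. The *expected-value recursion* replaces the sizes $m$ by $x$ and $m-x$, for a minimizer $x$ of $\operatorname{nc}$, and continues until each part meets only one object.

**Theorem 3.** *Let $r\ge2$ and $\rho>\rho_{r-1}$. In the expected-value recursion, at most $\max\{0,\lfloor(K-1)/r\rfloor-1\}$ cuts split an object. In particular, no object ends in more than $\max\{1,\lfloor(K-1)/r\rfloor\}$ pieces.*

**Proof.** We use induction on $K$, the case $K=1$ being trivial. Suppose the first cut splits an object. By Lemmas 4 and 5, the two sides contain $k_1,k_2\ge r$ other objects, with $k_1+k_2=K-1$. The number of splitting cuts is then at most

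$$1+(\lfloor k_1/r\rfloor-1)+(\lfloor k_2/r\rfloor-1)\le\lfloor(K-1)/r\rfloor-1.$$

Otherwise, the sides have $K_1+K_2=K$ objects, and the two inductive bounds sum to at most the claimed one. □

## 4 EVALUATION ON CONSTRUCTED SCENES

We begin with a small example. Take five objects of unit size, each with $\Omega_i=11$. One of them, the *hub*, has affinity 10 to the other four, the *satellites*. The satellites form two pairs, with affinity 4 within a pair and 2 across pairs. Here $V=167$. Table 2 lists all types of correct cut, together with one incorrect cut that beats them.

**TABLE 2. Normalized Cuts of a Five-Object Scene**

| One side of the cut | $C$ | $d\cdot x$ | nc |
|---|---|---|---|
| One satellite | 18 | 29 | 0.7511 |
| One pair | 28 | 58 | 0.7396 |
| One satellite from each pair | 32 | 58 | 0.8453 |
| Three satellites | 38 | 87 | 0.9118 |
| Four satellites | 40 | 116 | 1.1291 |
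| **One pair and half of the hub** | 30.75 | 83.5 | **0.7365** |

When the two pairs are separated, half of the hub–satellite weight is cut wherever the hub goes. Halving the hub costs some of its internal links, but it equalizes the two valency sums, and the normalized cut gains more than it loses. We now generalize this construction.

### 4.1 The Scene Structure Graph

**Definition 5.** A *tree scene* has integer parameters $r,L\ge1$ and real parameters $\rho>1$, $\theta>0$, and $1>w_0\ge\dots\ge w_L>0$.

1. There are $2^Lr$ satellites of unit size, placed in blocks of $r$ at the leaves of a complete binary tree of height $L$.
2. Two satellites have affinity $w_\ell$ if their blocks have their lowest common ancestor at height $\ell$. Height 0 means the same block.
3. There is one hub, of size $\theta2^Lr$, with affinity 1 to every satellite.
4. Every object has $\Omega_i=\rho$.

The contrast of this scene is $\rho$. The average affinity among the satellites below a node of height $\ell$, counting diagonal entries, is given by

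$$\bar w_0=w_0+\frac{\rho-w_0}{r},\qquad \bar w_\ell=\frac{\bar w_{\ell-1}+w_\ell}{2}.$$

Put

$$t_\ell=\frac{\theta+\bar w_\ell}{1+\rho\theta},\qquad g_\ell=\frac{w_\ell+2\theta+\rho\theta^2}{(t_\ell+\theta)^2}. \tag{7}$$

**Lemma 6.** *Suppose that*

$$g_\ell>\rho\quad\text{and}\quad g_\ell t_\ell^2\le w_{\ell-1}\qquad(\ell=1,\dots,L). \tag{8}$$

*Then the expected-value recursion halves the hub at each of its first $L$ levels. In the random graph, w.h.p., the first $L$ levels of the normalized cut recursion produce $2^L$ groups, each holding a fraction $2^{-L}+o(1)$ of the hub.*

**Proof.** Consider the subscene formed by the $2k=2^\ell r$ satellites below a node of height $\ell\ge1$, together with an amount $h=2k\theta$ of the hub. The hub has valency $d_H=2k(1+\rho\theta)$, each satellite has valency $t_\ell d_H$, and $V=2kd_H(t_\ell+\theta)$.

Let $x^*$ consist of the $k$ left satellites and half of the hub. Then $C(x^*)=k^2(w_\ell+2\theta+\rho\theta^2)$ and $d\cdot x^*=V/2$. Take $\gamma=\Phi(x^*)=g_\ell/d_H^2$ in (2), and put $\lambda=\gamma V$.

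By (8), $M_{HH}=-\eta$ with $\eta=g_\ell-\rho>0$. Also by (8), the entries of $M$ between satellites on the same side are nonnegative, and the diagonal satellite entries are positive. Denote the left–right entries by $-\nu$ and the hub–satellite entries by $b$. The equation $G(x^*)=0$ reads

$$kbh-k^2\nu=\eta h^2/4. \tag{9}$$

A satellite row of $Mm=(1-\lambda)d$ gives $(1-\lambda)t_\ell d_H>bh-k\nu>0$, so $\lambda<1$. The hub row gives $2kb-\eta h=(1-\lambda)d_H$.

Suppose $x$ splits no satellite. Let it contain $p$ left satellites, $q$ right satellites, and an amount $y$ of the hub. Dropping the nonnegative same-side terms gives $G(x)\ge F(p,q,y)$, where

$$F=-\nu\big[p(k-q)+q(k-p)\big]+b\big[(p+q)(h-y)+(2k-p-q)y\big]-\eta y(h-y).$$

This function is affine in each of $p$ and $q$. It is therefore a convex combination of four values, which by (9) and the hub row are

$$F(0,0,y)=y\big((1-\lambda)d_H+\eta y\big),\qquad F(k,k,y)=F(0,0,h-y),$$

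$$F(k,0,y)=F(0,k,y)=\eta\,(y-h/2)^2.$$

All four are nonnegative. The first vanishes only at $y=0$, the second only at $y=h$, and the last two only at $y=h/2$. If the last two both have positive weight in the combination, then so does the first. Hence $F$ vanishes only at $0$, $m$, $x^*$, and $m-x^*$.

If $x$ splits a satellite, apply (3) to the satellite coordinates to get $G(x)>0$. Thus $x^*$ and $m-x^*$ are the only minimizers of $\operatorname{nc}$.

Each side is a subscene of the same form, with $\ell-1$ in place of $\ell$. This proves the first claim. The second follows by applying Lemma 3 successively at the $2^L-1$ internal nodes. □

### 4.2 Can the Threshold Be Lowered?

**Theorem 4.** *For every $K\ge2$ and every $0<\rho_0<\rho^*(K)$, there is a scene of $K$ equal-sized objects, with contrast at least $\rho_0$, on which the normalized cut recursion fails w.h.p. For $\rho_0<1$, there is such a scene with $\kappa=1$ on which the average cut recursion also fails w.h.p.*

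**Proof.** First let $\rho_0<1$, which covers all cases with $K\le4$. Take unit sizes, $\Omega_i=\rho_0$, and $\omega_{ij}=1$. For both measures,

$$\Phi(m/2)=\frac{K-1+\rho_0}{K}\,\Phi(x)<\Phi(x)$$

at every corner $x\ne0,m$. By Lemma 1(b), a bipartition that halves every object beats all correct ones w.h.p.

Next let $K=2r+1$ with $r\ge2$. Take a tree scene with $L=1$ and $\theta=1/(2r)$, so that the hub has unit size. Put $t=(2r-1)^{-1/2}$, so that $\rho_r=rt$. For small $\varepsilon>0$, set

$$\rho=\rho_r-\frac\varepsilon2\Big(1+t+\frac1{4r}\Big),\qquad g=\rho+\varepsilon,$$

$$w_0=gt^2,\qquad w_1=w_0-\frac{1-gt}{r}+\frac{\varepsilon}{4r^2}.$$

At $\varepsilon=0$, we have $w_0=\rho_r/(2r-1)$ and $w_1=(\rho_r-1+1/r)/(2r-1)$. So for small $\varepsilon$, we have $1>w_0>w_1>0$ and $\rho>\max\{1,\rho_0\}$. Substitution gives

$$2r(\theta+\bar w_1)=1+\rho+(r-1)w_0+rw_1=\rho+g+gt+\frac{\varepsilon}{4r}=t(2r+\rho),$$

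$$4r^2(w_1+2\theta+\rho\theta^2)=4r^2w_1+4r+\rho=g(2rt+1)^2.$$

By (7), $t_1=t$ and $g_1=g$. Condition (8) holds, and the first cut splits the hub.

Finally, let $K=2r+2$. Add to the preceding scene an object of unit size, with internal affinity $\rho$ and affinity $\zeta<1$ to all others. As $\zeta\to0$, the value of $\operatorname{nc}$ for detaching it tends to zero, while the other correct cuts stay bounded away from zero. Fix $\zeta$ small. Then w.h.p. the first cut either is incorrect or detaches the new object. In the latter case, the next cut splits the hub w.h.p. □

Theorems 1, 2, and 4, together with Section 3.2, establish Table 1. Since $\rho_{71}<6<\rho_{72}$, we obtain the following.

**Corollary 1.** *A contrast of six guarantees w.h.p. success of the normalized cut recursion on all $K$-object scenes if and only if $K\le144$.*

### 4.3 Into How Many Pieces Can an Object Be Broken?

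**Theorem 5.** *Let $r\ge2$, $L\ge1$, and $1<\rho<\rho_r$. There is a scene with $K=2^Lr+1$ objects and contrast $\rho$ in which the normalized cut recursion w.h.p. breaks one object into $(K-1)/r$ asymptotically equal parts within its first $L$ levels. For $\rho>\rho_{r-1}$, this scene attains the bound of Theorem 3.*

**Proof.** Put $w=\rho/(2r-1)<1$. Evaluate (7) at $\theta=0$ and $w_0=\dots=w_L=w$. For $\ell\ge1$,

$$t_\ell=\bar w_\ell=w+\frac{\rho-w}{2^\ell r}\le\frac\rho r,\qquad g_\ell=\frac{w}{\bar w_\ell^2}\ge\frac{\rho_r^2}{\rho}>\rho.$$

Perturb the $w_\ell$ slightly so that they decrease strictly. We still have $g_\ell>\rho$, and at $\theta=0$ we have $g_\ell t_\ell^2=w_\ell<w_{\ell-1}$. Both inequalities are strict, so (8) holds for small $\theta>0$. Apply Lemma 6. □

### 4.4 Can the Broken Object Dominate the Scene?

The hub in Theorem 5 is small. With more satellites, it can be as large as we please.

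**Theorem 6.** *Let $1<\rho<\kappa_0$, $0<\sigma<1$, and $L\ge1$. There is a scene with contrast $\rho$ and spread below $\kappa_0$ in which one object holds a fraction $\sigma+o(1)$ of the features. W.h.p., the normalized cut recursion breaks that object into $2^L$ asymptotically equal parts within its first $L$ levels.*

**Proof.** Put $\theta=\sigma/(1-\sigma)$, $A=1+\rho\theta$, and $s_\ell=(2A)^\ell$. For small $\delta>0$, take $w_\ell=(1-\delta s_\ell)/\rho$.

First evaluate (7) in the limit $r\to\infty$, where $\bar w_0=w_0$. Then $\bar w_\ell=(1-\delta\bar s_\ell)/\rho$, with $\bar s_0=1$ and $\bar s_\ell=(\bar s_{\ell-1}+s_\ell)/2>0$. We obtain

$$t_\ell=\frac{1-\delta\bar s_\ell/A}{\rho},\qquad g_\ell=\rho\,\frac{1-\delta s_\ell/A^2}{(1-\delta\bar s_\ell/A^2)^2}=\rho\Big(1+\frac{\delta\bar s_{\ell-1}}{A^2}+O(\delta^2)\Big).$$

Since $A>1$ and $s_\ell/A=2s_{\ell-1}$,

$$\rho\,g_\ell t_\ell^2=1+\frac{\delta\bar s_{\ell-1}}{A^2}-\frac{\delta(\bar s_{\ell-1}+s_\ell)}{A}+O(\delta^2)\le1-2\delta s_{\ell-1}+O(\delta^2).$$

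For small $\delta$, both inequalities in (8) hold strictly, and the spread $1/w_L$ is below $\kappa_0$. The inequalities persist for large finite $r$. Apply Lemma 6. □

In particular, when $K$ is unrestricted, the condition $\rho\ge\kappa$ of Theorem 2 is also best possible.

## 5 CONCLUSIONS, IMPLICATIONS, AND REMARKS

We have determined the critical contrast of the three cut measures for large objects with Gamma link weights. With equal interobject means, the factor of six in [15] can be replaced by any factor above one. With arbitrary interobject means, the condition can be improved to $\rho^*(K)\sim\sqrt K/2$ and no further.

These results have two implications. First, the preference for the average cut expressed in [15] has an exact basis: its critical contrast is independent of $K$, while that of the normalized cut is unbounded. Second, the constructions identify a scene structure that causes failure. It is a single object, such as a supporting surface, that attracts many others which attract each other only weakly. Such an object can carry enough valency that dividing it is the cheapest way to balance the cut.

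The analysis has limits. It concerns exact minimizers and says nothing about their spectral approximations. It assumes that the features of an object have identical link distributions, and it does not treat contrast exactly equal to the critical value. The upper bound of Theorem 3 is stated only for the expected-value recursion. The wrong cut can win by a small margin, so the resolution needed to observe it may be large, and we make no claim about how often these scenes occur in real images.

Two questions remain. What is the exact threshold when both $K$ and the spread are bounded? Is the piece count in Theorem 3 attained for every $K$?
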